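# WHAT SINGLY CONSTRAINED DISTRIBUTED EMPIRICAL LIKELIHOOD ESTIMATES WHEN THE SITES DISAGREE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The singly constrained distributed empirical likelihood (DEL.SIC) estimator maximizes a product of site-level empirical likelihoods. We ask what it estimates when the sites do not share a parameter. A finite-sample inequality shows that the log empirical likelihood ratio per observation, when it is small on a scale fixed by a sample moment, is close to a Huber loss with a threshold set by the sample extremes. With a fixed number of sites of comparable size, one site can then hold a veto. In Poisson regression with bounded covariates, the limit is the lowest fit that, in a moment sense, underpredicts at no site. In logistic regression with site-specific intercepts and one unbounded covariate having more than two moments, the slope converges to the site slope nearest zero, or to zero if the signs conflict. With many sites, bounded random effects and errors satisfying a two-sided tail condition, the estimator of a mean tracks a quantile of the random effects. For Gaussian sites of equal size with proportional between-site and within-site covariances, we find the threshold on the number of sites at which the estimator ceases to exist. Everywhere below it, the estimator is asymptotically Huber's estimator of the site means.

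**Key words and phrases:** Convex hull, data integration, Huber loss, maximin effect, misspecification, random effects.

## 1. Introduction

The sources in an integrative analysis seldom agree exactly. Baseline rates vary between hospitals, and a risk factor that matters in one region may be weak in another. For the familiar combination rules this is tolerable, because their targets are known. When a mean is estimated, pooling and inverse-variance meta-analysis both return a weighted average of the site means.

Zhou, She and Song (2023), hereafter ZSS, proposed two distributed versions of empirical likelihood (EL; Owen (2001)). The doubly constrained version, DEL.DOC, uses one Lagrange multiplier and reproduces the pooled analysis. The singly constrained version, DEL.SIC, gives each site its own multiplier and is intended for heterogeneous sources. Their theory lets the sites differ in their estimating functions and variances, but not in the parameter. This paper asks what DEL.SIC estimates when the parameter differs too.

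Products of ELs have been studied under a common parameter (Tsao and Wu (2006); Jaeger and Lazar (2020)), and work on misspecified EL has concentrated on one sample. Schennach (2007) showed that unbounded estimating functions can destroy root-$n$ convergence. Chen, Hansen and Hansen (2024) observed that the population EL discrepancy can vanish under a false model. The closest result is that of Ghosh and Chaudhuri (2019, Theorem 3.4). They consider a scalar estimating function at a fixed false value, with both sample extremes growing at one deterministic rate and further tail conditions. They show that the log EL ratio per observation is asymptotically the absolute bias divided by that rate. Huber-type combination of local estimates has also been adopted by design (Minsker (2019); Duan and Wang (2023)). We know of no earlier identification of the limit of a product of ELs over discordant sites.

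We obtain four results. First, we bound the EL criterion above and below by a Huber loss. The bounds are deterministic, hold in any dimension, and allow tails that are bounded in some directions and unbounded in others. Second, we use them to find the limit of DEL.SIC in Poisson and logistic regression, the two model classes that ZSS fit. Under the covariate conditions of Section 3, both have one-sided tails, and a site with any positive share of the data can overrule all the others. Third, in a location model with bounded random effects, the target is a quantile whose level depends on the tails of the within-site errors. Fourth, in a balanced Gaussian random-effects model, we derive the limit laws of the estimator and of the EL ratio for every diverging number of sites below the existence threshold.

Section 2 gives the Huber bounds. Section 3 treats a fixed number of sites, and Section 4 a diverging number. Examples follow in Section 5 and a discussion in Section 6. The proofs are in the Supplementary Material below.

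## 2. The DEL.SIC Criterion as a Huber Loss

### 2.1. The DEL.SIC method

Site $k=1,\ldots,K$ holds i.i.d. observations $W_{k1},\ldots,W_{kn_k}$, and the sites are independent. Let $n=\sum_k n_k$, $w_k=n_k/n$, $g_{ki}(\theta)=g_k(W_{ki};\theta)$ and $\mu_k(\theta)=E g_{ki}(\theta)$. We do not assume that the $\mu_k$ have a common zero. The site criterion is

$$f_k(\theta)=\sup\Big\{n_k^{-1}\sum_i\log\{1-t^Tg_{ki}(\theta)\}:\ \max_i t^Tg_{ki}(\theta)<1\Big\}.\tag{2.1}$$

Equivalently, $f_k(\theta)$ is the minimum of $-n_k^{-1}\sum_i\log(n_kp_i)$ over probability vectors with $\sum_ip_ig_{ki}(\theta)=0$, and it is $+\infty$ if there are none. The DEL.SIC estimator $\hat\theta$ is any minimizer over $\Xi$ of

$$F_n(\theta)=\sum_kw_kf_k(\theta).$$

This is equation (3.2) of ZSS, the quantity that their distributed algorithm is designed to compute.

### 2.2. Finite-sample properties

Fix vectors $g_1,\ldots,g_N\in\mathbb R^m$, and let $f$ be the corresponding value of (2.1). Put $\bar g=N^{-1}\sum_i g_i$, $\hat Q=N^{-1}\sum_i g_ig_i^T$ and

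$$H=\max_{t\in T}\Big(-t^T\bar g-\tfrac12t^T\hat Qt\Big),\qquad T=\{t:\max_it^Tg_i\le1\}.$$

If $m=1$ and $\bar g<0<g_{\max}=\max_i g_i$, then

$$H=\begin{cases}\bar g^2/(2\hat Q),&|\bar g|\le\hat Q/g_{\max},\\ |\bar g|/g_{\max}-\hat Q/(2g_{\max}^2),&|\bar g|>\hat Q/g_{\max}.\end{cases}\tag{2.2}$$

This is the loss of Huber (1964). For $\bar g>0$, the threshold is set by the sample minimum.

**Theorem 1.** *Let $2<\alpha\le3$, and let $\kappa\ge1$ satisfy $N^{-1}\sum_i|t^Tg_i|^\alpha\le\kappa(t^T\hat Qt)^{\alpha/2}$ for all $t$. Put $\rho=\kappa(2H)^{\alpha/2-1}$. Then $f\ge H/(6\kappa)$. If $\rho\le1/9$, then*

$$(1-2\sqrt\rho)\,H\le f\le(1+27\rho)\,H.$$

**Remark 1.** When $\kappa$ is bounded, $f\to0$ if and only if $H\to0$, and then $f=\{1+o(1)\}H$. The quadratic branch of (2.2) is the usual expansion behind Wilks' theorem, and the linear branch is the regime of Ghosh and Chaudhuri (2019). Theorem 1 covers both, and the transition between them. It needs no rank condition, so it also applies to unbalanced sites with constant covariates.

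## 3. DEL Method with a Fixed Number of Discordant Sites

This section assumes Condition (C1) of the Appendix: $K$ is fixed, $w_k\to\omega_k>0$, and $\Xi$ is compact.

Say that site $k$ *accepts* $\theta$ if $t^T\mu_k(\theta)\ge0$ for every $t$ such that $t^Tg_k(W;\theta)$ is almost surely bounded above by a constant. By Lemma 1 below, $f_k(\theta)\to0$ exactly when site $k$ accepts $\theta$. Thus a false value that a site accepts costs nothing in the limit, whereas a rejection has a positive cost. This asymmetry drives the results.

### 3.1. Location model

**Proposition 1.** *Let $g_k=X-\theta$, and let the site means $\theta_k$ be interior to $\Xi$.*

*(a) If $X\sim N(\theta_k,\Sigma_k)$ at site $k$, with $\Sigma_k$ nonsingular, then almost surely every limit point of $\hat\theta$ minimizes $\sum_k\omega_k\|\Sigma_k^{-1/2}(\theta-\theta_k)\|$ over $\Xi$.*

*(b) Let $\Xi$ be an interval. Suppose that, at every site, $X$ is bounded below, is unbounded above, and has a finite moment of order greater than two. Then $\hat\theta\to\max_k\theta_k$ almost surely.*

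Gaussian measurements are therefore combined by a weighted geometric median, and unbounded counts or costs by a maximum.

### 3.2. Log-linear model

Let $g_k=x\{y-\exp(x^T\theta)\}$, where the first coordinate of $x$ is one. At site $k$, suppose that $x$ has compact support $\mathcal X_k$ and that $E_k(xx^T)$ is nonsingular. Given $x$, let $y$ be Poisson with a mean $\nu_k(x)$ that is bounded away from zero and infinity. Let $\mathcal C_k$ be the convex cone generated by $\mathcal X_k$, and define

$$\mathcal A=\big\{\theta\in\Xi:\ E_k[x\{\exp(x^T\theta)-y\}]\in\mathcal C_k\ \text{for all }k\big\}.$$

In words, no site is underpredicted on average under any weight function that is linear in $x$ and nonnegative on $\mathcal X_k$.

**Theorem 2.** *Let $\Theta_*$ be the set of minimizers of $\sum_k\omega_kE_k\exp(x^T\theta)$ over $\mathcal A$. If $\Theta_*$ contains an interior point of $\Xi$, then $\operatorname{dist}(\hat\theta,\Theta_*)\to0$ almost surely.*

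### 3.3. Logistic model

Let $\pi(z)=1/(1+e^{-z})$. At site $k$, suppose that $P(y=1\mid x)=\pi(a_k^0+x^T\beta_k)$, with $x\in\mathbb R^d$. Assume that $\|x\|$ has a finite moment of order greater than two, and that $|u^Tx|$ is unbounded for every $u\ne0$. We fit site-specific intercepts and a common slope:

$$\theta=(a_1,\ldots,a_K,\beta),\qquad g_k=(1,x^T)^T\{y-\pi(a_k+x^T\beta)\}.$$

Let $a_k(\beta)$ solve $E_k\{y-\pi(a+x^T\beta)\}=0$, and define

$$U_k(\beta)=E_k[x\{y-\pi(a_k(\beta)+x^T\beta)\}],\qquad\mathcal B_k=\{\beta:\beta^TU_k(\beta)\ge0\},\qquad\mathcal B=\bigcap_k\mathcal B_k.$$

A nonzero $\beta$ lies in $\mathcal B_k$ exactly when the score $x^T\beta$ has calibration slope (Cox (1958)) at least one at site $k$. Each $\mathcal B_k$ is compact. We take $\Xi=[-M,M]^{K+d}$, with $M$ so large that $(a_k(\beta),\beta)\in(-M,M)^{1+d}$ for all $k$ and all $\beta\in\mathcal B_k$.

**Theorem 3.** *The following hold almost surely.*

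*(a) $\operatorname{dist}(\hat\beta,\mathcal B)\to0$. In particular, $\hat\beta\to0$ if zero is in the convex hull of the vectors $\operatorname{Cov}_k(x,y)$, as happens when one site has $\beta_k=0$.*

*(b) If $d=1$, then $\hat\beta$ converges to the point of $[\min_k\beta_k,\max_k\beta_k]$ nearest zero.*

*(c) If $x$ is Gaussian with covariance $\Sigma_k$ at site $k$, then every limit point of $\hat\beta$ minimizes $\sum_k\omega_k\|\Sigma_k^{-1/2}U_k(\beta)\|$ over $\mathcal B$.*

**Remark 2.** The limit in (b) is the scalar maximin effect, which Meinshausen and Bühlmann (2015) introduced as a deliberately conservative target. It does not depend on the shares $\omega_k$. The mechanism is that reweighting a few extreme, misclassified subjects makes an association look weaker at little cost. No subject can make it look stronger so cheaply, because $z\{y-\pi(z)\}\le1$ for all $z$.

## 4. DEL Method in the Random-Effects Setting

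Now let $g_k=X-\theta$, $\Xi=\mathbb R^m$ and $n_k\equiv N$. Both $N$ and $K=K_N$ tend to infinity.

### 4.1. The quantile target

Let $m=1$ and $X_{ki}=\theta_k+\epsilon_{ki}$. The $\theta_k$ are i.i.d., with a continuous distribution function $G$ of bounded support. The errors are i.i.d. and independent of the $\theta_k$, with mean zero and a finite moment of order greater than two. Assume that both error tails are unbounded, and that

$$\limsup_{x\to\infty}P(\pm\epsilon>2x)/P(\pm\epsilon>x)<1.\tag{4.1}$$

Let $M^\pm=\max_{i\le N}(\pm\epsilon_{1i})$ and $e_N^\pm=E\{1/\max(M^\pm,1)\}$.

**Theorem 4.** *If $\log K=o(N)$, then*

$$G(\hat\theta)-\frac{e_N^-}{e_N^++e_N^-}\xrightarrow{p}0.$$

For symmetric errors, the level is $1/2$. It converges to $s_+/(s_++s_-)$ if $-\log P(\pm\epsilon>x)\sim(x/s_\pm)^r$ with $r>0$, or if $P(\pm\epsilon>x)\sim(s_\pm/x)^r$ with $r>2$. Every level in $(0,1)$ can therefore occur, for the same distribution of site means.

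### 4.2. Asymptotic properties for Gaussian sites

Let $X_{ki}=\theta_0+\tau V_k+Z_{ki}$, where the $V_k$ and $Z_{ki}$ are independent $N_m(0,\Sigma)$ vectors, $\Sigma$ is nonsingular, and $\tau=\tau_N\ge0$ is any bounded sequence. By affine equivariance, we take $\Sigma=I$. Define

$$s^2=\tau^2+N^{-1},\qquad R=\sqrt{2\log N},\qquad c=\frac1{sR},\qquad p_N=P\{\theta_0\notin\operatorname{conv}(X_{11},\ldots,X_{1N})\}.$$

The standardized site means $Y_k=(\bar X_k-\theta_0)/s$ are $N_m(0,I)$. Let $\psi_c(y)=y\min(1,c/\|y\|)$ be Huber's score, and put

$$A_c=m^{-1}E\{Y_1^T\psi_c(Y_1)\},\qquad B_c=m^{-1}E\|\psi_c(Y_1)\|^2.$$

The EL ratio statistic is $W_E=2n\{F_n(\theta_0)-F_n(\hat\theta)\}$, taken to be $+\infty$ if $F_n(\theta_0)=\infty$.

**Theorem 5.** *(a) If $Kp_N\to\infty$, then $F_n\equiv+\infty$ with probability tending to one, so that the estimator does not exist.*

*(b) If $Kp_N\to0$, then*

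$$\frac{\sqrt K(\hat\theta-\theta_0)}{s}=\frac1{A_c\sqrt K}\sum_k\psi_c(Y_k)+o_p(1).$$

*Moreover,*

$$\frac{A_c\sqrt K(\hat\theta-\theta_0)}{s\sqrt{B_c}}\xrightarrow{d}N_m(0,I),\qquad\frac{A_cW_E}{B_c(1+N\tau^2)}\xrightarrow{d}\chi^2_m.$$

The expansion is that of Huber's estimator applied to $\bar X_1,\ldots,\bar X_K$ with threshold $1/R$. The estimator behaves as their mean when $\tau^2\log N\to0$, and as their geometric median when $\tau^2\log N\to\infty$.

**Corollary 1.** *(a) If $\tau=0$, then $W_E\to\chi^2_m$ in distribution if and only if $K=o(2^N/N^{m-1})$. In that case, $\sqrt n(\hat\theta-\theta_0)\to N_m(0,I)$ in distribution.*

*(b) Let $\tau>0$ be fixed, with intraclass correlation $\varrho=\tau^2/(1+\tau^2)$. If $\liminf\log K/\log n>1-\varrho$, the estimator fails to exist with probability tending to one. If $\limsup\log K/\log n<1-\varrho$, then*

$$\sqrt K(\hat\theta-\theta_0)\xrightarrow{d}N_m\big(0,\ m\tau^2(E\|Y_1\|)^{-2}I\big).$$

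**Remark 3.** Theorem 6 of ZSS requires $\sum_kn_k^{-1/2}\to0$, that is, $K=o(N^{1/2})$, and covers general estimating functions. For Gaussian means, Corollary 1(a) replaces this with a necessary and sufficient condition that allows exponentially many sites. Our proof uses the symmetry of the model.

## 5. Examples

In these examples, $\Xi$ is taken large enough for the interior-point assumptions to hold.

**Example 1.** (A shifted baseline). Suppose that the sites share a covariate distribution and follow Poisson log-linear models that differ only in the intercept. Let site $j$, with parameter $\theta_j$, have the largest intercept. Then $\theta_j\in\mathcal A$. Every $\theta\in\mathcal A$ satisfies $E\exp(x^T\theta)\ge E\exp(x^T\theta_j)$. Equality forces $\mu_j(\theta)=0$, because zero is the only point of $\mathcal C_j$ with first coordinate zero. Hence $\hat\theta\to\theta_j$. With baseline rates $(1,1,2)$ and shares $(0.45,0.45,0.10)$, the DEL.DOC baseline converges to $1.1$ and the DEL.SIC baseline to $2$.

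**Example 2.** (A binary exposure). Let $x=(1,z)^T$, with both values $z\in\{0,1\}$ occurring at every site. The constraints in $\mathcal A$ then separate over the two cells. The fitted rate ratio converges to $\max_k\nu_k(1)/\max_k\nu_k(0)$, whose numerator and denominator may come from different sites.

**Example 3.** (One weak site). In Theorem 3(b), log odds ratios $(1,1,0.2)$ give the limit $0.2$, and $(1,1,-0.01)$ give the limit $0$. Both limits hold for every positive share of the third site.

**Example 4.** (Equal variance components). In Theorem 5 with $m=\tau=1$, exchangeability gives $p_N=2/(N+1)$. The estimator fails to exist when $K/N\to\infty$. When $K/N\to0$, its asymptotic variance is $\pi/2$ times that of the pooled mean. In this range $W_E$ has order $N/\sqrt{\log N}$, so the coverage of the nominal EL interval tends to zero.

## 6. Discussion

Giving each site its own multiplier changes the target of the analysis once the sites disagree. In the models above, the target is a median, a quantile, a maximum or a maximin effect, according to the tails of the estimating function. A DEL.SIC estimate should therefore not be read as an average effect unless a common parameter is credible.

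The limits in Section 3 rest on sample extremes that often grow only logarithmically. They may be poor approximations at moderate sample sizes, and we report no simulations. Our results also leave out logistic models with bounded covariates or a common intercept, which include the transplant analysis of ZSS, and the critical case of Theorem 5 in which $Kp_N$ has a positive finite limit.

## Supplementary Material

Below, $C$ and $\delta$ denote positive constants that may change from line to line.

### S1. Proof of Theorem 1

If $H=0$, then $\bar g=0$, because $T$ contains a neighborhood of zero, and so $f=0$. Assume $H>0$. Write

$$l(t)=-t^T\bar g,\qquad r(t)^2=t^T\hat Qt,\qquad q=l-r^2/2,\qquad h(t)=N^{-1}\sum_i\log(1-t^Tg_i).$$

The remainder $\log(1-x)+x+x^2/2=-\int_0^xu^2(1-u)^{-1}du$ lies in $[0,|x|^\alpha/2]$ for $x\le0$. It lies in $[-x^\alpha/\{3(1-b)\},0]$ for $0\le x\le b<1$. Hence

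$$h\le q+\kappa r^\alpha/2\ \text{ on the domain of }h,\qquad h\ge q-\frac{\kappa r^\alpha}{3(1-b)}\ \text{ on }bT.\tag{S.1}$$

The maximum of $q$ on $T$ is attained at some $t^*$, since $t$ may be restricted to the span of the $g_i$. Optimality along the segment $[0,t^*]$ gives $l(t^*)\ge r(t^*)^2$, and so $r(t^*)^2\le2H$. Also $l\le r$, so $2H\le1$ and $\rho\le\kappa$. By the concavity of $q$ and (S.1),

$$f\ge h(bt^*)\ge H\Big\{b-\frac{2\rho b^\alpha}{3(1-b)}\Big\}.$$

The choices $b=1/(4\kappa)$ and $b=1-\sqrt\rho$ give the two lower bounds.

Now let $t$ be in the domain of $h$. If $r(t)^2\le18H$, then $\kappa r(t)^\alpha/2\le27\rho H$, so $h(t)\le(1+27\rho)H$. If $r(t)^2=18H$, then $q(t/3)\le H$ gives $l(t)\le6H$. In that case, $h(t)\le-3H+27\rho H\le0$. Since $h$ is concave and $h(0)=0$, it follows that $h\le0$ wherever $r^2>18H$. ∎

### S2. Preliminary results

**Lemma 1.** *Assume (C1)–(C3), and let $b_n\to\infty$. Almost surely, (i)–(iii) hold for all $\theta_n\to\theta$ in $\Xi$, and along all subsequences.*

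*(i) If $f_k(\theta_n)\to0$, $u_n\to u$ and $\max_iu_n^Tg_{ki}(\theta_n)\le C$, then $u^T\mu_k(\theta)\ge0$.*

*(ii) If $\limsup b_n^{-1}\max_iu^Tg_{ki}(\theta_n)\le1$, then $\liminf b_nf_k(\theta_n)\ge-u^T\mu_k(\theta)$.*

*(iii) If there are $p_i\ge0$ with $\sum_ip_i\le\gamma/b_n$ and $\|\bar g_k(\theta)+\sum_ip_ig_{ki}(\theta)\|^2=o(1/b_n)$, then $\limsup b_nf_k(\theta)\le\gamma$.*

*(iv) If site $k$ accepts a fixed $\theta$, then $f_k(\theta)\to0$ almost surely.*

*Proof.* By the uniform law of large numbers, $\bar g_k\to\mu_k$ and $\hat Q_k\to Q_k$ uniformly on $\Xi$. The constant $\kappa$ can therefore be taken bounded, uniformly in $\theta$, for large $n$. By Remark 1, it suffices to prove each claim with $H$ in place of $f$.

For (i), take $t=\varepsilon u_n$ with $\varepsilon$ small. This gives $0\ge-\varepsilon u^T\mu_k-\varepsilon^2u^TQ_ku/2$, and we let $\varepsilon\downarrow0$. For (ii), take $t=(1-\varepsilon)u/b_n$.

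For (iii), let $z=-\bar g_k-\sum_ip_ig_{ki}$. Every $t\in T$ satisfies $-t^T\bar g_k\le\sum_ip_i+t^Tz$. Hence $H\le\sum_ip_i+z^T\hat Q_k^{-1}z/2$.

For (iv), the maximizers $t^*$ are bounded, because $r(t^*)\le1$. Any limit point $t$ satisfies $t^Tg_{ki}(\theta)\le1$ for every $i$. The $g_{ki}(\theta)$ are almost surely dense in their support, so acceptance gives $t^T\mu_k(\theta)\ge0$. Thus $0\le H\le-t^{*T}\bar g_k$ forces $H\to0$. ∎

The weights in (iii) come from the following observation.

**(∗)** Suppose that every point of a convex set $\mathcal L$ is a limit of points of $b_n^{-1}\operatorname{conv}(0,v_1,\ldots,v_{n_k})$, and that $z_n\to z\in\gamma\operatorname{int}\mathcal L$. Then, for large $n$, $z_n=\sum_ip_iv_i$ with $p_i\ge0$ and $\sum_ip_i\le\gamma/b_n$.

To see this, enclose $z/\gamma$ in the interior of a simplex contained in $\mathcal L$, and approximate its vertices.

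The next lemma is a quantitative form of the classical limit shape of a Gaussian sample (see Fisher (1969)).

**Lemma 2.** *Let $Z_i$ be i.i.d. $N_m(0,I)$, and let $R=\sqrt{2\log N}$. Let $r_N$ be the radius of the largest ball about zero in $\operatorname{conv}(Z_1,\ldots,Z_N)$, or zero if there is none. For each $\varepsilon\in(0,1)$,*

$$P(r_N<2)\le Ce^{-\delta N},\qquad P\{r_N<(1-\varepsilon)R\}\le C\exp(-N^\delta).$$

*Moreover, $r_N/R\to1$ and $\max_{i\le N}\|Z_i\|/R\to1$ almost surely.*

*Proof.* Choose finitely many small balls in $\{\|z\|\le1-\varepsilon/2\}$ such that any set meeting all of them has a convex hull containing $\{\|z\|\le1-\varepsilon\}$. After scaling by $2/(1-\varepsilon)$, each ball has a fixed positive probability. After scaling by $R$, each has probability at least $\delta N^{-(1-\varepsilon/2)^2}$. A union bound over the balls gives the two inequalities. The last assertion follows from the Borel–Cantelli lemma, because $\sum_iP\{\|Z_i\|^2>2(1+\varepsilon)\log i\}<\infty$. ∎

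### S3. Proofs of Proposition 1 and Theorem 2

*Proposition 1(a).* Let $b_n=\sqrt{2\log n}$. By Lemma 2, $b_n^{-1}\operatorname{conv}\{g_{ki}(\theta):i\le n_k\}$ converges to $\mathcal L=\{v:\|\Sigma_k^{-1/2}v\|\le1\}$, uniformly in $\theta$. Let $\Gamma$ be the objective in the statement. Lemma 1(ii), optimized over $u^T\Sigma_ku=1$, gives $\liminf b_nF_n(\theta_n)\ge\Gamma(\theta)$ whenever $\theta_n\to\theta$. Lemma 1(iii) and (∗) give $\limsup b_nF_n(\theta')\le\Gamma(\theta')$ for each $\theta'$. The claim follows from $F_n(\hat\theta)\le F_n(\theta')$.

*Proposition 1(b).* The variable $t(X-\theta)$ is bounded above exactly when $t\le0$, so every site accepts $\max_k\theta_k$. Hence $F_n(\hat\theta)\to0$. By Lemma 1(i) with $u=-1$, every limit point of $\hat\theta$ is at least $\max_k\theta_k$. Each $f_k$ is convex and vanishes only at $\bar X_k$, so $\hat\theta\le\max_k\bar X_k$ for large $n$. ∎

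*Theorem 2.* Let $b_n=\log n/\log\log n$. For each open ball $B$ meeting $\mathcal X_k$, we have $-\log P(y>j,\,x\in B)\sim j\log j$. The Borel–Cantelli lemma then gives $\max\{y_{ki}:x_{ki}\in B\}/b_n\to1$ almost surely. We apply this to a countable base of balls. Since $x\exp(x^T\theta)$ is bounded, uniformly in $\theta\in\Xi$ we have

$$b_n^{-1}\operatorname{conv}\{0,g_{k1}(\theta),\ldots,g_{kn_k}(\theta)\}\to\mathcal L_k=\{v\in\mathcal C_k:v_1\le1\}$$

in the Hausdorff metric.

The supremum of $u^Tv$ over the polar set $\{u:\sup_{z\in\mathcal L_k}u^Tz\le1\}$ is the gauge of $\mathcal L_k$ at $v$ (Rockafellar (1970, Theorem 14.5)). It equals $v_1$ for $v\in\mathcal C_k$, and $+\infty$ otherwise. Lemma 1(ii) therefore gives $\liminf b_nF_n(\theta_n)\ge\Gamma(\theta)$ whenever $\theta_n\to\theta$, where

$$\Gamma(\theta)=\sum_k\omega_kE_k\{\exp(x^T\theta)-y\}\ \text{ on }\mathcal A,\qquad\Gamma=+\infty\ \text{ elsewhere}.$$

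Take $\theta_*\in\Theta_*$ interior to $\Xi$, and obtain $\theta_\varepsilon$ by adding $\varepsilon>0$ to its intercept. Then

$$-\mu_k(\theta_\varepsilon)=-\mu_k(\theta_*)+(e^\varepsilon-1)E_k\{x\exp(x^T\theta_*)\}.$$

The last expectation is interior to $\mathcal C_k$. Indeed, since $E_k(xx^T)$ is nonsingular, every nonzero linear form that is nonnegative on $\mathcal X_k$ is positive at that expectation. Thus $-\mu_k(\theta_\varepsilon)\in\operatorname{int}\mathcal C_k$, and (∗) with Lemma 1(iii) gives $\limsup b_nF_n(\theta_\varepsilon)\le\Gamma(\theta_\varepsilon)$. Letting $\varepsilon\downarrow0$, every limit point $\theta$ of $\hat\theta$ has $\Gamma(\theta)\le\Gamma(\theta_*)$. ∎

### S4. Proof of Theorem 3

The function $U_k$ is the gradient of the profile expected log-likelihood $L_k$, which is strictly concave and is maximized at $\beta_k$. On $\mathcal B_k$ we have $L_k(\beta)\ge L_k(0)$, so $\mathcal B_k$ is compact. In addition,

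$$b\mapsto\beta^TU_k(b\beta)\ \text{ is strictly decreasing when }\beta\ne0.\tag{S.2}$$

*(a)* At $(a_k(0),0)$, we have $t^Tg_k=(t_0+t_1^Tx)(y-E_ky)$. Both values of $y$ are possible at every $x$, so this is bounded above only if $t_1=0$, in which case its mean is zero. Every site therefore accepts $(a_1(0),\ldots,a_K(0),0)$. Hence $f_k(\hat\theta)\to0$ for all $k$.

Suppose that $f_k(a_n,\beta_n)\to0$, with $(a_n,\beta_n)\to(a,\beta)$ in $[-M,M]^{1+d}$. Apply Lemma 1(i) with $u_n=\pm(1,0)$. Apply it also with $u_n=(a_n,\beta_n)$, which is allowed because $z\{y-\pi(z)\}\le1$. We obtain

$$a=a_k(\beta)\quad\text{and}\quad\beta\in\mathcal B_k.\tag{S.3}$$

This proves the first claim. By (S.2), a nonzero $\beta\in\mathcal B$ has $\beta^TU_k(0)>0$ for every $k$. Since $U_k(0)=\operatorname{Cov}_k(x,y)$, the second claim follows.

*(b)* Here $\mathcal B_k$ is the interval between $0$ and $\beta_k$. By (a) and symmetry, we need only treat the case in which all $\beta_k>0$, and show that $\liminf\hat\beta\ge\min_k\beta_k$. Let $\tilde\beta$ be the smallest of the $K$ local maximum likelihood slopes, so that $\tilde\beta\to\min_k\beta_k$. We show that $\hat\beta\ge\tilde\beta$ for large $n$.

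For large $n$, the data at each site are not separated. The weighted maximum likelihood estimate then exists, is unique, and is continuous in the weights, provided that they are positive. Suppose that $\hat\beta<\tilde\beta$, so that every $f_k(\hat\theta)>0$. Let $p_{ki}$ be the optimal EL weights at $\hat\theta$, and consider the weights $(1-b)p_{ki}+b/n_k$ for $b\in[0,1]$. Their weighted estimates form a continuous path from $(\hat a_k,\hat\beta)$ to the local estimate. By convexity of the primal objective, $f_k\le(1-b)f_k(\hat\theta)$ along the path.

By (S.3) and the choice of $M$, $f_k$ is eventually bounded away from zero on the boundary of $[-M,M]^2$. Since $f_k(\hat\theta)\to0$, the path stays inside this square. It reaches slope $\tilde\beta$ at some $b_k>0$. The corresponding intercepts, together with $\tilde\beta$, give a point of $\Xi$ at which $F_n$ is smaller than $F_n(\hat\theta)$. This is a contradiction.

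*(c)* Let $b_n=\sqrt{2\log n}$, and let $\Gamma$ be the objective in the statement. If $u=(0,u_1)$ and $u_1^T\Sigma_ku_1=1$, then $\max_iu^Tg_{ki}\le\max_i|u_1^Tx_{ki}|\le\{1+o(1)\}b_n$. Lemma 1(ii) and (S.3) give $\liminf b_nF_n(\hat\theta)\ge\Gamma(\beta)$ along any subsequence on which $\hat\beta\to\beta$.

If $\mathcal B=\{0\}$, part (a) suffices. Otherwise, (S.2) shows that the points with $\beta^TU_k(\beta)>0$ for all $k$ are dense in $\mathcal B$. Fix such a point from a countable dense subset, and let $\theta$ have this slope and the intercepts $a_k(\beta)$. Define

$$\mathcal L=\{v:\|\Sigma_k^{-1/2}v\|\le1,\ \beta^Tv\le0\},\qquad v_i=x_{ki}\{y_{ki}-\pi(a_k(\beta)+x_{ki}^T\beta)\}.$$

Let $B$ be a closed ball in $\operatorname{int}\mathcal L$. On $b_nB$ we have $P(y=1\mid x)\ge e^{-Cb_n}=n^{-o(1)}$. The event $\{x\in b_nB,\ y=1\}$ thus has probability at least $n^{-1+\delta}$. Almost surely, it occurs for some $i\le n_k$ for all large $n$. For that observation, $x_{ki}^T\beta\to-\infty$, and so $v_i=\{1+o(1)\}x_{ki}$. Hence (∗) applies to $\mathcal L$.

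For $\gamma>\|\Sigma_k^{-1/2}U_k(\beta)\|$, we have $-U_k(\beta)\in\gamma\operatorname{int}\mathcal L$. We obtain weights of total mass at most $\gamma/b_n$ that cancel the last $d$ coordinates of $\bar g_k(\theta)$. The first coordinate of $\bar g_k(\theta)+\sum_ip_ig_{ki}(\theta)$ is $O(1/b_n)$, because the residuals $y-\pi$ are bounded and have mean zero. Lemma 1(iii) gives $\limsup b_nF_n(\theta)\le\Gamma(\beta)$. Comparison with the lower bound, and the continuity of $\Gamma$, complete the proof. ∎

### S5. Proof of Theorem 4

We use two standard facts here and in S6. First, for $g=X-\theta$, the function $f$ is convex and is differentiable in the interior of the sample's convex hull, with gradient equal to the maximizing $t$ in (2.1). Second, if differentiable convex functions converge pointwise on an open convex set to a differentiable limit, then their gradients converge uniformly on its compact subsets (Rockafellar (1970, Theorem 25.7)).

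Let $\xi_k^\pm=1/\max(M_k^\pm,1)$, where $M_k^\pm$ are the error extremes at site $k$. We first show that

$$E(\xi_k^\pm)^2\le C(e_N^\pm)^2.\tag{S.4}$$

Let $\bar F(x)=P(\epsilon>x)$ and $b=\inf\{x:\bar F(x)\le1/N\}$, so that $b\to\infty$. Then $P(M^+\le b)\ge1/4$, and hence $e_N^+\ge1/(4b)$. By (4.1), there are $x_0\ge1$ and $\eta>1$ with $\bar F(x)\ge\eta\bar F(2x)$ for $x\ge x_0$. It follows that $P(M^+\le2^{-j}b)\le\exp(-\eta^{j-1})$ for all $j\ge1$ with $2^{-j}b\ge x_0$. The largest such $j$ satisfies $b\xi_k^+\le b<2^{j+1}x_0$. Summing over $j$ gives $E(b\xi_k^+)^2\le C$. The lower tail is treated in the same way.

For fixed $y>0$, Theorem 1 and (2.2) give $M_1^+f_1(\theta_1+y)\to y$ almost surely. Hence $M_1^+f_1'(\theta_1+y)\to1$, locally uniformly in $y>0$. Likewise, $M_1^-f_1'(\theta_1+y)\to-1$, locally uniformly in $y<0$.

Let $I$ be an interval of length $\ell\ge1$ containing the support of $G$, and let $x_N\in I$ be deterministic. The event $\mathcal E_k=\{\min(M_k^+,M_k^-)\ge2\ell\}$ fails with probability at most $2e^{-\delta N}$. All $K$ of these events therefore hold with probability tending to one. On $\mathcal E_k$, the constraint in (2.1) gives $|f_k'(x_N)|\le2(\xi_k^++\xi_k^-)$. Put

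$$\Psi_k=\xi_k^+1(\theta_k<x_N)-\xi_k^-1(\theta_k>x_N).$$

The ratio $1_{\mathcal E_k}|f_k'(x_N)-\Psi_k|/(\xi_k^++\xi_k^-)$ is at most $3$. It tends to zero in probability, by the preceding paragraph and the uniform continuity of $G$. By (S.4) and the Cauchy–Schwarz inequality, the numerator has mean $o(e_N^++e_N^-)$. Applying Chebyshev's inequality to $\sum_k\Psi_k$, again with (S.4), we get

$$F_n'(x_N)=e_N^+G(x_N)-e_N^-\{1-G(x_N)\}+o_p(e_N^++e_N^-).$$

Choose $x_N$ with $G(x_N)=e_N^-/(e_N^++e_N^-)\pm\varepsilon$, whenever this number lies in $(0,1)$. With probability tending to one, $F_n'(x_N)$ has the corresponding sign, and convexity proves the theorem.

In the two tail families following the theorem, $M^+/s_+$ and $M^-/s_-$ have the same positive limit law under a common scaling. The second-moment bound above makes their scaled reciprocals uniformly integrable, so $e_N^-/e_N^+\to s_+/s_-$. ∎

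### S6. Proofs of Theorem 5 and Corollary 1

Take $\theta_0=0$.

*Part (a).* The number of sites whose convex hull omits zero tends to infinity in probability. For each such site, let $u_k$ be the unit vector pointing to the nearest point of the hull. The hull lies in $\{x:u_k^Tx>0\}$. By rotational invariance, the $u_k$ are independent and uniform, given the set of these sites. With probability tending to one, zero is in their convex hull. The half-spaces then have no common point, and so $F_n\equiv\infty$.

*Part (b).* By passing to subsequences, we may assume that $c\to c_\infty\in[0,\infty]$. Let $v=\min(s,1/R)$ and $\tilde\psi_c=\psi_c/\min(c,1)$. Then $\|\tilde\psi_c(y)\|\le1+\|y\|$. Also, $\tilde\psi_c$ converges locally uniformly on $y\ne0$ to a function $\tilde\psi$, which is $y/\|y\|$ if $c_\infty=0$. The quantities $A_c/\min(c,1)$ and $B_c/\min(c,1)^2$ have positive finite limits $\tilde A$ and $\tilde B$. Define

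$$\Delta_k=v^{-1}\nabla f_k(0)+\tilde\psi_c(Y_k),$$

with the norms of $\nabla f_k(0)$ and $\Delta_k$ set to $+\infty$ if zero is not interior to the hull at site $k$.

*Step 1: $\Delta_1\to0$ in probability.* At $\theta=\bar X_1+sy$, we have $\bar g=-sy$ and $\hat Q=I+s^2yy^T+o(1)$, and $\kappa$ is bounded. By Lemma 2, $T$ lies between two balls of radii $\{1\pm o(1)\}/R$. Substitute $t=vu$ in the definition of $H$. Since $sv\to0$, $v/s=\min(c,1)$ and $1/(vR)=\max(c,1)$, Theorem 1 gives

$$\frac{f_1(\bar X_1+sy)}{sv}\to\max_{\|u\|\le\max(c_\infty,1)}\Big\{u^Ty-\tfrac12\min(c_\infty,1)\|u\|^2\Big\}$$

almost surely, for all $y$. The limit has gradient $\tilde\psi(y)$ for $y\ne0$. The gradients therefore converge locally uniformly on $y\neq0$, and we evaluate them at $y=-Y_1$.

*Step 2: $E\min(\|\Delta_1\|^2,K)\to0$.* Let $\lambda=\nabla f_1(0)$. Let $D$ be the radius of the largest ball about zero in the hull at site 1, or zero if there is none. The constraint in (2.1) gives $\|\lambda\|\le1/D$. Since $D\ge r_N-\tau\|V_1\|$ and $\tau$ is bounded, Lemma 2 gives

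$$P(D<1)\le Ce^{-\delta/s^2},\qquad P(D<R/4)\le Ce^{-\delta R^2}.\tag{S.5}$$

Write $p_N=\bar\Phi(z)$, where $\bar\Phi$ is the standard normal tail. By (S.5), $z\ge\delta/v\to\infty$.

Shifting all observations at site 1 by $h$ has likelihood ratio $\exp\{h^T\bar X_1/s^2-\|h\|^2/(2s^2)\}$. By the Neyman–Pearson lemma, the hull omits a given point $h$ with probability at most $\bar\Phi(z-\|h\|/s)$. The convex hull of the $2m$ points $\pm\sqrt m\,x\,e_j$ contains the ball of radius $x$. Hence

$$P(D<x)\le2m\bar\Phi(z-\sqrt m\,x/s).\tag{S.6}$$

Since $sz\ge\delta$, we may fix a constant $d_0>0$ with $d_0\le sz/(2\sqrt m)$ for all large $N$. We divide $E\min(\|\lambda\|^2/v^2,K)$ according to the value of $D$.

- If $D<s/z$, then (S.6) bounds the contribution by $CKp_N\to0$.
- If $s/z\le D<d_0$, then $\|\lambda\|/v\le z/(sv)\le Cz^3$. By (S.6), the contribution is at most $Cz^6\bar\Phi(z/2)\to0$.
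- If $D\ge d_0$ and $v=1/R$, then $\|\lambda\|/v\le4$ unless $D<R/4$. By (S.5), this exception contributes at most $CR^2e^{-\delta R^2}\to0$.

It remains to consider $D\ge d_0$ and $v=s$. The first-order condition in (2.1) reads

$$-\bar X_1=N^{-1}\sum_i\frac{X_{1i}X_{1i}^T}{1-\lambda^TX_{1i}}\,\lambda.$$

The matrix on the right dominates $(1+1/d_0)^{-1}N^{-1}\sum_iX_{1i}X_{1i}^T1(\|X_{1i}\|\le1)$. Given $V_1$ with $\tau\|V_1\|\le1$, the mean of this last matrix is uniformly positive definite. By Hoeffding's inequality, its least eigenvalue is therefore at least $\delta$, outside an event of total probability at most $Ce^{-\delta/s^2}$. Outside that event, $\|\lambda\|/v\le C\|Y_1\|$. The event itself contributes at most $Cs^{-2}e^{-\delta/s^2}\to0$, since $s\le1/R$.

We have shown that $\|\lambda\|/v\le C(1+\|Y_1\|)$, apart from events whose probability and contribution both vanish. Step 1 and uniform integrability now prove the claim.

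*Step 3: the summed gradient.* The $\Delta_k$ are i.i.d., and they change sign when the data do. Their truncations at norm $\sqrt K$ thus have mean zero. By Step 2, no truncation occurs with probability tending to one, and $K^{-1/2}\sum_k\Delta_k\to0$ in probability.

Shifting all the data by $-sh/\sqrt K$, for fixed $h$, gives a log likelihood ratio with law $N(-\|h\|^2/2,\|h\|^2)$. The shifted laws are therefore contiguous, and the same conclusion holds for the shifted data. That is, $sh/\sqrt K$ is interior to every hull with probability tending to one, and

$$\frac1{v\sqrt K}\sum_k\nabla f_k(sh/\sqrt K)=-\frac1{\sqrt K}\sum_k\tilde\psi_c(Y_k-h/\sqrt K)+o_p(1)=-S_N+\tilde Ah+o_p(1),$$

where $S_N=K^{-1/2}\sum_k\tilde\psi_c(Y_k)$. For the second equality, note that $\tilde\psi_c(Y_1-h/\sqrt K)-\tilde\psi_c(Y_1)\to0$ in $L^2$ by dominated convergence, and that, uniformly in $c$,

$$E\tilde\psi_c(Y_1-u)=E\big\{\tilde\psi_c(Y_1)e^{-u^TY_1-\|u\|^2/2}\big\}=-\frac{A_c}{\min(c,1)}\,u+O(\|u\|^2).$$

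*Step 4: conclusion.* Consider the convex function

$$J_N(h)=(sv)^{-1}\sum_k\{f_k(sh/\sqrt K)-f_k(0)\}+h^TS_N.$$

By Step 3, it is finite on any fixed cube with probability tending to one, and $\nabla J_N(h)\to\tilde Ah$ in probability for each $h$. By convexity, $J_N(h)$ lies between the left and right Riemann sums of its derivative along $[0,h]$. Hence $J_N(h)\to\tilde A\|h\|^2/2$ in probability.

Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard (1991)). Also, $S_N\to N_m(0,\tilde BI)$ in distribution, by the Lindeberg theorem. The convex function $J_N(h)-h^TS_N$ therefore has minimizer $S_N/\tilde A+o_p(1)$ and minimum $-\|S_N\|^2/(2\tilde A)+o_p(1)$. This says that

$$\sqrt K\,\hat\theta/s=S_N/\tilde A+o_p(1),\qquad W_E=Nsv\{\|S_N\|^2/\tilde A+o_p(1)\}.$$

Since $Nsv=(1+N\tau^2)\min(c,1)$, part (b) follows. ∎

*Corollary 1.* If $\tau=0$, the formula of Wendel (1962) for symmetric points in general position gives

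$$p_N=2^{1-N}\sum_{j=0}^{m-1}\binom{N-1}{j}\asymp N^{m-1}2^{-N}.$$

Here $c\to\infty$, so $A_c,B_c\to1$, which proves sufficiency. If $Kp_N\not\to0$, then $P(W_E=\infty)\ge1-(1-p_N)^K$ does not tend to zero, which proves necessity.

For fixed $\tau>0$, we have $p_N=P\{-\tau V_1\notin\operatorname{conv}(Z_{11},\ldots,Z_{1N})\}$. By Lemma 2, for large $N$,

$$\tfrac12P\{\tau\|V_1\|>(1+\varepsilon)R\}\le p_N\le P\{\tau\|V_1\|>(1-\varepsilon)R\}+C\exp(-N^\delta).$$

Thus $p_N=N^{-1/\tau^2+o(1)}$. The threshold $\log K/\log N=1/\tau^2$ is the same as $\log K/\log n=1-\varrho$. Finally, $c\to0$, and so $B_c/A_c^2\to m/(E\|Y_1\|)^2$. ∎

## Appendix: Conditions

(C1) $K$ is fixed, $\Xi$ is compact, and $w_k\to\omega_k>0$ as $n\to\infty$.

(C2) Each $g_k(W;\theta)$ is continuous in $\theta$, and $E\sup_{\theta\in\Xi}\|g_k(W;\theta)\|^\alpha<\infty$ for some $\alpha\in(2,3]$.

(C3) $Q_k(\theta)=E\{g_k(W;\theta)g_k(W;\theta)^T\}$ is positive definite for all $k$ and all $\theta\in\Xi$.

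Conditions (C2) and (C3) hold in every model of Section 3. The first follows from the stated moment assumptions and the compactness of $\Xi$. The second holds in the location models because the covariances are nonsingular. It holds in the regression models because the design has full rank and the response has positive conditional variance.
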